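# Phase Locking in Place of Integral Compensation for Discrete-time Bearing-only Circumnavigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that holds its velocity between bearing samples settles on the wrong circle unless its radial command is corrected. The known corrections either use the sampling interval $T$ or add an integrator state. This paper determines when both can be dropped, for a single-integrator agent, a stationary target and noise-free bearings. Suppose that $T$ is constant and known only to lie in a set $\mathcal S$, that the target estimate is the only stored quantity, and that the update laws are continuous at the desired orbit. We prove that exact localization and circumnavigation, from every initial condition and at non-vanishing tangential speed, are possible if and only if $0<\inf\mathcal S\le\sup\mathcal S<\infty$. A rotation-invariant controller in this class can handle only one value of $T$. Our controllers break that symmetry: the sampled positions converge exponentially to a regular polygon whose orientation acts as the integrator. If $\sup\mathcal S<2\inf\mathcal S$, a bearing-dependent gain on the classical controller suffices, and the factor two is sharp for that family. Wider ranges use a law that is analytic near the orbit and switches away from it.

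## I. INTRODUCTION

In bearing-only target localization and circumnavigation, an agent must find a target and circle it at a prescribed radius while sensing only its direction. The standard architecture, due to Deghat, Shames, Anderson and Yu [2], [3], combines a projection estimator with radial feedback and a tangential velocity.

Sampling introduces a bias, because a straight step along the tangent ends outside the circle. As reported in [1], Chen et al. [4] cancel this bias with a correction computed from the sampling interval $T$, and Wang et al. [5] quantify it without removing it. Sui and Deghat [1] remove it without using $T$, by learning the correction in an integral compensator. For fixed gains, their convergence theorem covers a range of $T$ contained in a compact subset of $(0,\infty)$.

The problem formulated in [1, Problem 2.2] asks for a *static* function of the position, bearing and target estimate, whereas the solution in [1] has an additional state. This raises a question that does not appear to have been studied: **is the additional state necessary?**

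Geometry suggests that it is. A given velocity at a point of the circle leads back to the circle for at most one value of $T$, and an estimate that has converged to the target contains no information about $T$. The internal model principle [6] also leads one to expect an integrator. However, the plant already contains one, namely the agent's angle around the target. We make it usable through phase locking, a classical mechanism in the theory of oscillators [7].

Our contributions concern laws that store only the target estimate, are continuous at the desired orbit, and keep the tangential speed from vanishing.

- We characterize the sets of sampling intervals that one such law can handle from every initial condition. They are exactly the sets bounded away from zero and infinity (Theorem 4.3). In particular, every range covered by the theorem of [1] admits exponential convergence without the compensator of [1] and without the knowledge of $T$ required in [4].
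- We show that the mechanism is forced. A rotation-invariant controller handles at most one $T$, and a Lipschitz controller must lock onto an inscribed polygon for almost every $T$ that it handles (Proposition 2.1).
- We give a one-line controller without switching. Its family can handle $[T_-,T_+]$ if and only if $T_+<2T_-$ (Theorem 4.1 and Proposition 4.1).

## II. PRELIMINARIES

### A. Background and Notation

We identify $\mathbb R^2$ with $\mathbb C$ and take the desired radius $d^*$ as the unit of length. The target $x$ is stationary, and the agent obeys
$$y_{k+1}=y_k+Tu_k \tag{1}$$
with a constant $T>0$. Write
$$z_k:=y_k-x=d_ke^{i\theta_k},\qquad \varphi_k:=-e^{i\theta_k},\qquad \bar\varphi_k:=ie^{i\theta_k},$$
where $\theta_{k+1}-\theta_k\in(-\pi,\pi]$. The agent measures $y_k$ and the bearing $\varphi_k$, so it knows $\theta_k$ modulo $2\pi$. Its tangential speed $v_k:=\bar\varphi_k^\top u_k$ satisfies
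$$d_{k+1}\sin(\theta_{k+1}-\theta_k)=Tv_k. \tag{2}$$

For a target estimate $\hat x_k$, put
$$\tilde x_k:=\hat x_k-x,\quad \hat d_k:=|\hat x_k-y_k|,\quad \varrho_k:=d_k-\hat d_k,\quad \delta_k:=d_k-1 .$$
Our designs use the same estimator as [1],
$$\hat x_{k+1}=\hat x_k+k_x(I_2-\varphi_k\varphi_k^\top)(y_k-\hat x_k),\qquad k_x\in(0,2). \tag{3}$$
As in [1], *exponential convergence* means an error bound $C\lambda^k$ with $\lambda\in(0,1)$, where $C$ and $\lambda$ may depend on the trajectory.

### B. Problem Statement

**Problem 2.1 (Compensator-free circumnavigation).** Given a nonempty set $\mathcal S\subset(0,\infty)$, find laws
$$\hat x_{k+1}=f(\hat x_k,y_k,\varphi_k),\qquad u_k=g(y_k,\varphi_k,\hat x_k),$$
independent of $T$, with the following property. For every $T\in\mathcal S$, every $x$, every $y_0\ne x$ and every $\hat x_0$, one has $d_k>0$ for all $k$ and
$$\tilde x_k\to0,\qquad \delta_k\to0,\qquad \liminf_{k\to\infty}v_k>0. \tag{4}$$

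We then say that $(f,g)$ *serves* $\mathcal S$. The forms of $f$ and $g$ are those of [1, Problems 2.1 and 2.2]. We have added the last condition in (4), which prevents the agent from simply stopping on the circle.

The pair is *regular* if $f$ and $g$ are continuous at every point of the goal set $\mathcal G:=\{\hat x-y=\varphi\}$. This rules out velocities that depend on the digits of a vanishing error. The controller is *rotation invariant* if $g(Qy,Q\varphi,Q\hat x)=Qg(y,\varphi,\hat x)$ for every rotation $Q$.

The restriction on memory is the substance of the problem. An agent that also stored $y_0$ and $u_0\neq0$ could compute $T$ after one step.

### C. Motivation: Limits of Compensator-free Control

The following obstructions apply to arbitrary estimators and require no rate of convergence.

**Proposition 2.1.** *Let a regular pair serve $\mathcal S$.*

1. *If $g$ is rotation invariant, then $\mathcal S$ is a single point.*
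2. *In all cases, $\inf\mathcal S>0$ and $\sup\mathcal S<\infty$.*
3. *Suppose that $g$ is locally Lipschitz on $\mathcal G$, and fix the target. For all $T\in\mathcal S$ outside a Lebesgue null set, every trajectory converges to a periodic sequence of points on the desired circle.*

*Proof.* Place the target at the origin and define the continuous functions
$$U(\theta):=g(e^{i\theta},-e^{i\theta},0),\qquad a:=-2\operatorname{Re}(e^{-i\theta}U),\qquad b:=|U|^2 .$$
For a trajectory with $T\in\mathcal S$, let $\Omega$ be the nonempty compact set of limit points of $\theta_k$ modulo $2\pi$. Along a subsequence converging to $\theta\in\Omega$, regularity gives $u_k\to U(\theta)$. Hence (4) implies $|e^{i\theta}+TU(\theta)|=1$ and
$$a(\theta)=Tb(\theta),\quad b(\theta)>0,\quad f(0,e^{i\theta},-e^{i\theta})=0\qquad(\theta\in\Omega). \tag{5}$$

*Claim 1.* Rotation invariance makes $a$ and $b$ constant, so (5) determines $T$.

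*Claim 2.* Suppose that $T_n\to\infty$ in $\mathcal S$, and choose $\vartheta_n$ in a corresponding limit set. Then $T_n|U(\vartheta_n)|\le2$. At an accumulation point $\vartheta$ of these angles, $U(\vartheta)=0$ and $f(0,e^{i\vartheta},-e^{i\vartheta})=0$. An agent started at $y_0=e^{i\vartheta}$ with $\hat x_0=0$ never moves, contrary to (4).

Next let $M:=1+\max|U|$ and $T<1/(2M)$. For large $k$ we have $d_k\in[1/2,2]$ and $|u_k|\le M$, so the angular increments are at most $\arcsin(2MT)\le\pi MT$. By (2) and (4), they are also bounded below by a positive number. Therefore
$$\Omega\text{ meets every closed arc of length }\pi MT. \tag{6}$$
If $\inf\mathcal S=0$, then (5) and (6) show that every angle is a limit of angles at which $a$ tends to zero. Thus $a\equiv0$, which contradicts (5).

*Claim 3.* Each function $h_n:=a/\max\{b,1/n\}$ is Lipschitz on the circle. By Banach's indicatrix theorem [8], a continuous function of bounded variation takes almost every value only finitely often. Discard the exceptional values of all the $h_n$.

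By compactness and (5), $\Omega\subset\{h_n=T\}$ for some $n$. Hence $\Omega$ is finite for every remaining $T$. Let $p_k$ be a point of $e^{i\Omega}$ nearest to $y_k$. Then $y_k-p_k\to0$, and regularity gives $p_{k+1}=p_k+TU(\arg p_k)$ for large $k$. An orbit of a map that stays in a finite set is eventually periodic. ∎

**Remark 2.1.** Finitely many extra bits of memory do not permit $\inf\mathcal S=0$ either. Let the controller select among finitely many regular laws $g_j$ by any rule. Then (6) still holds, with $M$ maximized over $j$, and each $\theta\in\Omega$ satisfies $a_j=Tb_j>0$ for some $j$. By successive shrinking, choose a closed arc of positive length on which each $a_j$ is either identically zero or nowhere zero. For small $T$ this arc misses $\Omega$, contrary to (6).

## III. PROPOSED ALGORITHMS

Equation (5) suggests the design. Each direction $\theta$ should be calibrated for its own sampling interval $a(\theta)/b(\theta)$, and the samples should settle on the directions calibrated for the true one.

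Fix an integer $N\ge5$, and define the step angle and the *phase* by
$$\beta:=2\pi/N,\qquad \psi_k:=\theta_k-k\beta .$$
The phase is used only in the analysis.

### A. Bearing-scheduled Gain

For a continuous, positive, $\beta$-periodic function $H$, let
$$u_k=\frac{1}{H(\theta_k)}\Big[(\hat d_k-\cos\beta)\,\varphi_k+\sin\beta\,\bar\varphi_k\Big]. \tag{7}$$

**Remark 3.1.** With an exact estimate, (7) aims at the point of the circle that lies an angle $\beta$ ahead, at the speed that would reach it in time $H(\theta_k)$. For $H\equiv T$, it is the classical controller with the static correction [1, Eq. (16)]. If $H(\theta_k)<T$, the agent overshoots and the phase increases. If $H(\theta_k)>T$, the phase decreases. The phase therefore integrates the calibration error.

### B. Controller for an Arbitrary Compact Range

Let $T\in[T_-,T_+]$, and choose the unit of time so that $T_+=1$. Set
$$A:=1-\ln T_-,\qquad \chi:=1-\cos\beta,\qquad \varepsilon:=\frac1{10AN},$$
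$$\Gamma(\ell,\theta):=\exp\Big(\frac{\ell}{\chi}+A\sin\big(N(\theta-\ell\cot\tfrac\beta2)\big)\Big),\qquad \psi_s(T):=\frac1N\arcsin\frac{\ln T}{A}.$$
The function $\psi_s$ has a finite Lipschitz constant $L_s$ on $[T_-,1]$. Let $\mathcal P_T:=\{e^{i(\psi_s(T)+j\beta)}:j\in\mathbb Z\}$.

Omitting time indices, form
$$\hat z:=\hat de^{i\theta},\qquad \hat T:=\min\{1,\max\{T_-,\hat d/V\}\}.$$
Let $p$ be the point of $\mathcal P_{\hat T}$ with argument in $[\theta+\pi/6,\ \theta+\pi/6+\beta)$. The controller is
$$u=\begin{cases}
\dfrac{\big(e^{i(\beta+\varepsilon\ln\hat d)}-1\big)\hat z}{\Gamma(\ln\hat d,\theta)}, & |\hat d-1|\le\eta & \text{(lock)},\\[2mm]
V\bar\varphi, & |\hat d-1|>\eta,\ \hat d\le D & \text{(launch)},\\[1mm]
(p-\hat z)/\hat T, & \hat d>D,\ \sin\theta\ge0 & \text{(return)},\\[1mm]
\varphi\pm\tfrac12\bar\varphi, & \hat d>D,\ \sin\theta<0 & \text{(approach)}.
\end{cases} \tag{8}$$
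In the last line, the sign is $+$ for $\theta\in(-\pi,-\pi/6]$ and $-$ for $\theta\in(-\pi/6,0)$, modulo $2\pi$. The constant $D$ is $4$ plus the maximum modulus of the lock formula over $|\hat d-1|\le1/2$. The constants $\eta\in(0,1/4]$ and $V$ are chosen in Section IV.

**Remark 3.2.** The mode, $\hat T$ and $p$ are all functions of $(y_k,\varphi_k,\hat x_k)$, so none of them is stored. A launch carries the agent to a range close to $TV$. The return mode reads $T$ from that range and aims at a correctly calibrated vertex.

## IV. STABILITY ANALYSIS

We begin with two auxiliary facts. The first is the argument of [1, Lemmas 4.1 and 4.3], stated for a general controller.

**Lemma 4.1.** *Use (3), and suppose that $d_0>0$ and $|v_k|\ge v>0$ for all $k$. Then $d_{k+1}\ge Tv$ and $|\varrho_k|\le|\tilde x_k|\le|\tilde x_0|$. If $d_k$ is bounded, then $\tilde x_k\to0$ exponentially.*

*Proof.* The lower bound follows from (2), and $|\varrho_k|\le|\tilde x_k|$ is the triangle inequality. We have $\tilde x_{k+1}=(I_2-k_x\bar\varphi_k\bar\varphi_k^\top)\tilde x_k$. This matrix fixes the multiples of $\varphi_k$ and strictly shortens all other vectors. A product of two such matrices with nonparallel bearings therefore has norm less than one. By (2), $|\sin(\theta_{k+1}-\theta_k)|\ge Tv/\sup_jd_j$, so compactness makes this contraction uniform. ∎

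The second is a standard fact of Perron type. A fixed point is *hyperbolic* if its Jacobian has no eigenvalue of modulus one.

**Lemma 4.2.** *Let $w_*$ be a hyperbolic fixed point of a $C^1$ map $G$. There is $r_0>0$ such that, if $w_k$ eventually stays within $r_0$ of $w_*$ and $w_{k+1}-G(w_k)\to0$ exponentially, then $w_k\to w_*$ exponentially. One $r_0$ works for a compact family of such pairs $(G,w_*)$ that is continuous in the $C^1$ sense.*

*Proof.* Take $w_*=0$ and $J=\mathrm DG(0)$, and split $w=(w^s,w^u)$ into stable and unstable parts. Choose a norm $\|w\|=\max\{\|w^s\|,\|w^u\|\}$ in which $\|J_s\|,\|J_u^{-1}\|\le\nu<1$, and fix $\epsilon\in(0,1-\nu)$. For small $r_0$ and large $j$,
$$w_{j+1}=Jw_j+n_j,\qquad \|n_j\|\le\epsilon\|w_j\|+C\lambda^j .$$
Put $M_k:=\sup_{j\ge k}\|w_j\|$. For $j>k$, use $w_j^s=J_sw^s_{j-1}+n^s_{j-1}$ and $w_j^u=J_u^{-1}(w^u_{j+1}-n_j^u)$. These give
$$M_{k+1}\le(\nu+\epsilon)M_k+C\lambda^k,$$
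so $M_k$ decays exponentially. The same $J$, norm and radius work for all nearby pairs, and compactness gives the last assertion. ∎

### A. The Bearing-scheduled Gain

Let $H_-:=\min H$, $H_+:=\max H$ and $R:=H_+/H_-$.

**Assumption 4.1.** The function $H$ is smooth, $1<R<2$, and $H'\neq0$ wherever $H_-<H<H_+$. Moreover,
$$\beta L(1+\omega)<H_-(1-\omega),\quad\text{where}\quad L:=\max H',\quad \omega:=\frac{R(R-1)(1-\cos\beta)}{2-R}. \tag{9}$$

Only the rising slope of $H$ is restricted.

**Theorem 4.1.** *Under Assumption 4.1, the pair (3), (7) serves $(H_-,H_+)$. Along each trajectory there is $\psi_\infty$ with $H(\psi_\infty)=T$ such that $\tilde x_k$, $\delta_k$ and $\psi_k-\psi_\infty$ tend to zero exponentially. Each limiting motion with $H'(\psi_\infty)>0$ is locally exponentially stable.*

*Proof.* We first bound the range, then show that the phase performs a perturbed gradient descent.

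*Step 1: Range bounds.* Put $\tau_k:=T/H(\psi_k)$ and $q_k:=(\tau_k-1)d_k-\tau_k\varrho_k$. Then $|\tau_k-1|\le R-1<1$, and (7) gives
$$e^{-i\theta_k}z_{k+1}=\tau_ke^{i\beta}-q_k=(1-\tau_k+\tau_ke^{i\beta})-(\tau_k-1)\delta_k+\tau_k\varrho_k. \tag{10}$$
The modulus $m:=|1-\tau+\tau e^{i\beta}|$ satisfies $m^2=1+2\tau(\tau-1)(1-\cos\beta)$. For $\tau\ge1$, this gives $0\le m-1\le\tau(\tau-1)(1-\cos\beta)$. For $0<\tau<1$, projection on $e^{i\beta}$ gives $1\ge m\ge\tau+(1-\tau)\cos\beta$. Hence
$$|\delta_{k+1}|\le(R-1)|\delta_k|+R(1-\cos\beta)|\tau_k-1|+R|\varrho_k|. \tag{11}$$
Since $v_k\ge\sin\beta/H_+$, Lemma 4.1 bounds $\varrho_k$, and (11) then bounds $d_k$. By Lemma 4.1 again, $\tilde x_k$ and $\varrho_k$ decay exponentially. Now (11) yields $\limsup|\delta_k|\le\omega$, and $\omega<1$ by (9).

*Step 2: The phase is an integrator.* By (9), we may choose $\Lambda$ with
$$\frac{1+\omega}{1-\omega}<\Lambda<\frac{H_-}{\beta L}.$$
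For large $k$, we have $1/\Lambda\le d_k/d_{k+1}\le\Lambda$. Also $(R-1)\Lambda<1$, because $H_+-H_-\le\beta L$. Thus $|q_k|<d_{k+1}$ for large $k$.

Since $v_k>0$, the increment $\Delta_k:=\psi_{k+1}-\psi_k$ lies in $(-\beta,\pi-\beta)$. From (10),
$$d_{k+1}e^{i\Delta_k}=\tau_k-q_ke^{-i\beta},\qquad\text{so}\qquad \sin\Delta_k=\frac{q_k}{d_{k+1}}\sin\beta. \tag{12}$$
It follows that $|\Delta_k|<\beta$, and that $\Delta_k=\kappa_kq_k/d_{k+1}$ with $\kappa_k\in[\sin\beta,\beta]$. Therefore, for large $k$,
$$\psi_{k+1}=\psi_k+\alpha_k\big(T-H(\psi_k)\big)+\mu_k, \tag{13}$$
where $\mu_k:=-\kappa_k\tau_k\varrho_k/d_{k+1}$ decays exponentially and
$$\underline\alpha:=\frac{\sin\beta}{\Lambda H_+}\ \le\ \alpha_k:=\frac{\kappa_kd_k}{d_{k+1}H(\psi_k)}\ <\ \frac1L .$$

*Step 3: Convergence.* Choose $K$ so that, for $k\ge K$, Step 2 applies and $|\mu_k|\le\underline\alpha\min\{T-H_-,H_+-T\}$. Choose $c_-\le\psi_K\le c_+$ with $H(c_\pm)=H_\pm$. For each fixed $k$, the map $\psi\mapsto\psi+\alpha_k(T-H(\psi))+\mu_k$ is increasing. Its value at $c_-$ is at least $c_-$, and its value at $c_+$ is at most $c_+$. Hence $\psi_k\in[c_-,c_+]$ for all $k\ge K$.

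Let $W(\psi):=\int_0^\psi(H(s)-T)\,\mathrm ds$. Using $W''\le L$ and (13),
$$W(\psi_{k+1})-W(\psi_k)\le\frac{(\mu_k-\Delta_k)\Delta_k}{\alpha_k}+\frac L2\Delta_k^2\le-\frac L2\Delta_k^2+\frac{\beta|\mu_k|}{\underline\alpha}.$$
Summation gives $\Delta_k\to0$, and (13) gives $H(\psi_k)\to T$. The equation $H=T$ has finitely many roots in $[c_-,c_+]$, so $\psi_k$ converges to one of them. Then $\delta_k\to0$ by (11).

*Step 4: Rate and stability.* With $\varrho_k=0$, (12) defines a smooth map of $(d,\psi)$ near $(1,\psi_\infty)$. Its Jacobian there is
$$\begin{bmatrix}0&-(1-\cos\beta)H'(\psi_\infty)/T\\0&1-\sin\beta\,H'(\psi_\infty)/T\end{bmatrix}.$$
The second eigenvalue lies in $(0,1)$ if $H'(\psi_\infty)>0$, because $\beta L<H_-$. Otherwise it exceeds one. The actual update differs from this map by $O(|\varrho_k|)$, so Lemma 4.2 gives exponential convergence in both cases.

In the variables $(d_k,\psi_k,e^{-ik\beta}\tilde x_k)$, the full loop is autonomous and its Jacobian is block triangular. The square of the estimator block has norm less than one, by the proof of Lemma 4.1. This proves the stability assertion. ∎

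**Proposition 4.1.** *Let $0<T_-\le T_+$. Some pair (3), (7), with $N\ge5$ and $H$ continuous, positive and $\beta$-periodic, serves $[T_-,T_+]$ if and only if $T_+<2T_-$. In that case, every sufficiently large $N$ works, with a real-analytic $H$.*

*Proof.* If $T_+<2T_-$, choose $H_-<T_-\le T_+<H_+<2H_-$. For $s\in(0,1)$, take the smoothed sawtooth
$$H(\theta)=\frac{H_++H_-}2+\frac{H_+-H_-}{2\arcsin s}\arg\big(1+se^{iN\theta}\big). \tag{14}$$
The function $\arg(1+se^{it})$ has extreme values $\pm\arcsin s$. Its derivative $s(s+\cos t)/|1+se^{it}|^2$ vanishes only at these extrema and has maximum $s/(1+s)$. Thus
$$\beta L=(H_+-H_-)\frac{\pi s}{(1+s)\arcsin s}\ \longrightarrow\ H_+-H_-<H_-\qquad(s\to1).$$
Fix $s$ with $\beta L<H_-$. Since $\omega\to0$ as $N\to\infty$, Assumption 4.1 holds for all large $N$.

Conversely, suppose that (3), (7) serves $[T_-,T_+]$ with $T_+\ge2T_-$. For (7) we have $a/b=H$, so (5) shows that $H$ takes the value $T_+/2$ at some $\theta_0$. Take $T=T_+$, $\hat x_0=x$ and $z_0=e^{i\theta_0}/\cos\beta$. Since
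$$2e^{i\beta}-\frac1{\cos\beta}=\frac{e^{2i\beta}}{\cos\beta},$$
equation (10) and the periodicity of $H$ give $z_k=e^{2ik\beta}z_0$. Hence $d_k\equiv1/\cos\beta\ne1$, a contradiction. ∎

### B. Arbitrary Compact Ranges

We first analyze the lock mode of (8).

**Lemma 4.3.** *There are $\eta\in(0,1/4]$ and $r>0$, independent of $V$ and of $T\in[T_-,1]$, such that the following hold along any trajectory of (8) with $\varrho_k\to0$ exponentially.*

1. *If the lock mode is used for all large $k$, then $(d_k,\psi_k)\to(1,\psi_\infty)$ exponentially, where $A\sin N\psi_\infty=\ln T$.*
2. *If $\operatorname{dist}(z_k,\mathcal P_T)\le r$ for infinitely many $k$, then the lock mode is used for all large $k$.*

*Proof.* In the lock mode,
$$\frac{z_{k+1}}{z_k}=1+\sigma_k(e^{i\beta_k}-1),\qquad \sigma_k:=\frac{T\hat d_k}{d_k\,\Gamma(\ln\hat d_k,\theta_k)}, \tag{15}$$
where $\beta_k:=\beta+\varepsilon\ln\hat d_k\in[\beta/2,3\beta/2]\subset(0,\pi)$. Introduce
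$$w_k=(\ell_k,\xi_k),\qquad \ell_k:=\ln d_k,\qquad \xi_k:=\psi_k-\ell_k\cot\tfrac\beta2 .$$
For $\varrho_k=0$, (15) defines a map $G_T$ on $|\ell|<1$. It is smooth in $(w,T)$ and commutes with $\xi\mapsto\xi+\beta$. For small $\varrho_k$, a lock step satisfies $w_{k+1}=G_T(w_k)+O(|\varrho_k|)$.

Each root $\xi_*$ of $A\sin N\xi=\ln T$ gives a fixed point $(0,\xi_*)$ with $\sigma=1$. To first order at this point,
$$\sigma-1=-\frac\ell\chi-AN\cos(N\xi_*)(\xi-\xi_*),\qquad \log\frac{z_{k+1}}{z_k}=i\beta+i\varepsilon\ell+(\chi+i\sin\beta)(\sigma-1).$$
Because $\chi\cot(\beta/2)=\sin\beta$, the Jacobian is
$$\begin{bmatrix}0&-h\\ \varepsilon&1\end{bmatrix},\qquad h:=\chi AN\cos N\xi_* .$$
Its eigenvalues are $(1\pm\sqrt{1-4\varepsilon h})/2$.

Since $|\ln T|\le A-1$, the roots $\xi_*$ are simple and separated, uniformly in $T$, and $0<|\varepsilon h|\le1/10$. All these fixed points are therefore hyperbolic. Those with $\xi_*\in\psi_s(T)+\beta\mathbb Z$ have $h>0$ and are sinks. Modulo $\beta$, the fixed points form two compact families, so Lemma 4.2 supplies a common radius $r_0$.

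*Claim 1.* For large $k$, we have $|\varrho_k|\le\eta$ and $|\delta_k|\le2\eta$. By (15),
$$\frac{d_{k+1}^2}{d_k^2}-1=2\sigma_k(\sigma_k-1)(1-\cos\beta_k).$$
Both $\sigma_k$ and $1-\cos\beta_k$ have positive lower bounds, so $\sigma_k=1+O(\eta)$. Consequently,
$$\ell_k=O(\eta),\qquad A\sin N\xi_k=\ln T+O(\eta),\qquad \xi_{k+1}-\xi_k=O(\eta),$$
with constants depending only on $N$ and $T_-$. For small $\eta$, the sequence $w_k$ therefore eventually stays within $r_0$ of a single fixed point. Fix such an $\eta$ and apply Lemma 4.2.

*Claim 2.* Around each sink, choose a ball in an adapted norm on which $G_T$ is a contraction and $|d-1|\le\eta/2$. By compactness in $T$, these balls can be chosen to contain Euclidean balls of a common radius. Hence there is $r>0$ such that $\operatorname{dist}(z_k,\mathcal P_T)\le r$ places $w_k$ in one of them. Once $|\varrho_k|$ remains small enough, a point of such a ball uses the lock mode and is mapped back into the ball. ∎

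With these $\eta$ and $r$, choose $V$ so large that
$$T_-V\ge D+2,\qquad E_V:=\frac{(D+1)^2}{2T_-V}\le\frac12,\qquad \Big(1+\frac2{T_-}+L_s\Big)E_V<r. \tag{16}$$

**Theorem 4.2.** *For every $N\ge5$ and every compact interval $[T_-,T_+]\subset(0,\infty)$, the pair (3), (8) with these constants serves $[T_-,T_+]$ and is real analytic near $\mathcal G$. Along every trajectory, $\tilde x_k$ and $\delta_k$ tend to zero exponentially, and $\psi_k$ converges exponentially. The periodic motion on $\mathcal P_T$ is locally exponentially stable.*

*Proof.* Analyticity is clear from the lock formula. Local stability follows from the Jacobian in Lemma 4.3, as in Step 4 of Theorem 4.1. It remains to prove localization and to show that the lock mode eventually persists.

*Step 1: Localization.* In each mode, $|v_k|$ has a positive lower bound. For the return mode this holds because $\arg p-\theta\in[\pi/6,5\pi/6]$. Lemma 4.1 gives $d_k>0$ and $|\varrho_k|\le|\tilde x_0|$.

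Suppose that $d_k\ge V+|\tilde x_0|+1$. Then $\hat d_k>V>D$, so the mode is approach, or return with $\hat T=1$. In these two cases, respectively,
$$d_{k+1}^2=(d_k-T)^2+T^2/4,\qquad d_{k+1}\le(1-T)d_k+T(1+|\varrho_k|). \tag{17}$$
Both give $d_{k+1}\le d_k$. For smaller $d_k$, the control is bounded. Thus $d_k$ is bounded, and $\tilde x_k$ and $\varrho_k$ decay exponentially. From now on, $k$ is large enough that $|\varrho_j|\le1/2$ for all $j\ge k$.

*Step 2: Mode transitions.*

(a) *Lock is followed by lock or launch.* Indeed, $\hat d_{k+1}\le2+(D-4)+1/2<D$.

(b) *Launch is followed by return or approach.* Here $d_k\le D+1<D+2\le TV$, so $\hat d_{k+1}>D$. The angle increases by $\arctan(TV/d_k)\in(\pi/4,\pi/2)$.

(c) *A run of approach steps is finite and is followed by a launch.* In this mode $d_k>7/2$, so the angle changes by at most $\arctan(1/5)<\pi/12$. By the choice of sign, both $(-\pi,0)$ and $[-\pi/4,0)$ are preserved modulo $2\pi$. Also $\hat d_{k+1}>2$, so the next mode is neither return nor lock. By (17), each approach step lowers $d_k^2$ by at least $5T$.

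(d) *A run of return steps is finite.* By (2), the angular increments lie in $(0,\pi)$ and have a positive lower bound. The angle must therefore enter the set where $\sin\theta<0$.

*Step 3: A late launch followed by a return lands near $\mathcal P_T$.* Suppose that these modes occur at times $k$ and $k+1$. Since $d_{k+1}^2=d_k^2+T^2V^2$, we have $0\le d_{k+1}-TV\le E_V$. Put $E:=E_V+|\varrho_{k+1}|\le1$. At time $k+1$,
$$|\hat T-T|\le E/V,\qquad |p-\hat z_{k+1}|\le V+2\le2V,\qquad \operatorname{dist}(p,\mathcal P_T)\le L_sE .$$
Moreover,
$$z_{k+2}-p=(z_{k+1}-\hat z_{k+1})+\Big(\frac T{\hat T}-1\Big)(p-\hat z_{k+1}).$$
Hence $\operatorname{dist}(z_{k+2},\mathcal P_T)\le(1+2/T_-+L_s)E$. By (16), this is less than $r$ for large $k$.

If this succession occurred infinitely often, Lemma 4.3(2) would make the lock mode permanent, which is a contradiction. Thus there is a time $K$ after which no launch is followed by a return.

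*Step 4: Eventual locking.* Suppose that a launch occurs after $K$. By (b) and (c), all later modes are approach or launch, launches occur infinitely often, and all later angles lie in $(-\pi,0)$ modulo $2\pi$.

If one of these angles lay in $[-\pi/4,0)$, it would remain there until the next launch. That launch would end in $(0,\pi/2)$ and be followed by a return, which is excluded. So the angle stays in $(-\pi,-\pi/4)$. There, every step increases it by less than $\pi/2$, and each launch increases it by more than $\pi/4$. Infinitely many launches are thus impossible.

Consequently there is no launch after $K$, and by (c) there is no approach step either. By (d), the lock mode occurs, and by (a) it persists. Lemma 4.3(1) gives the asserted convergence. Finally, $v_k$ is bounded below by a positive constant in the lock mode, so (4) holds. ∎

**Theorem 4.3.** *Problem 2.1 has a regular solution if and only if*
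$$0<\inf\mathcal S\le\sup\mathcal S<\infty .$$
*When this holds, there is a solution that uses the estimator (3), is real analytic near the desired orbit, and converges exponentially from every initial condition with $y_0\neq x$.*

*Proof.* Necessity is Proposition 2.1(2). For sufficiency, apply Theorem 4.2 to $[\inf\mathcal S,\sup\mathcal S]$. ∎

## V. WORKED EXAMPLE

The simulation in [1] uses $T=0.5$ s. Suppose only that $T\in(0.4,0.6)$ s. Taking $N=16$ and $s=\sqrt3/2$ in (14) gives, in seconds,
$$H(\theta)=0.5+\frac{0.3}{\pi}\arg\Big(1+\frac{\sqrt3}{2}e^{16i\theta}\Big).$$
In the original units, (7) reads
$$u_k=\frac{\big(\hat d_k-d^*\cos\frac\pi8\big)\varphi_k+d^*\sin\frac\pi8\,\bar\varphi_k}{H(\theta_k)} .$$
Here $R=1.5$, $\beta L<0.279$ and $\omega<0.115$. Hence
$$\beta L(1+\omega)<0.312<0.354<H_-(1-\omega).$$
By Theorem 4.1, for every $T$ in the range and every initial condition with $y_0\ne x$, the samples converge exponentially to a regular 16-gon inscribed in the circle of radius $d^*$. Changing $T$ rotates the polygon and leaves its radius unchanged. At $T=0.5$ s, the stable polygon has phase $0$ and phase eigenvalue approximately $0.46$. These numbers are evaluations of the formulas above; no simulation is reported.

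## VI. CONCLUDING REMARKS

Among laws continuous at the desired orbit, the integral compensator can be dispensed with exactly when the unknown constant sampling interval has known positive lower and finite upper bounds. The orientation of an inscribed polygon then holds the information that the compensator would have stored. This requires giving up rotational symmetry, and no finite number of extra bits extends it to arbitrarily fast sampling.

The controller (8) is an existence construction, and its launch excursions can be very large. We have not determined whether a controller that is continuous everywhere can serve arbitrarily wide compact ranges, since the factor two in Proposition 4.1 is sharp only for the family (7). Bearing noise, moving targets and time-varying sampling intervals are not treated.
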